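# A Resolution Limit for Safety Tests in Tabular Non-Stationary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a policy is deployed in a changing environment, it should be tested against the policy it replaces. Chandak et al. (2020) give such a test under the assumption that every policy's performance is a smooth trend plus noise. Their test uses importance sampling, whose variance can be exponential in the horizon $T$. We determine how far it can be improved for tabular problems with $N$ states, bounded state and action coverage ratios, and noise of size at most $\sigma$.

For $N\ge16T^2$, $N\sqrt T\sigma\le1$ and $k\le 2^{T/4-5}$ episodes, no safe test can reliably certify improvements smaller than a constant times $N\sqrt T\sigma/(\log k)^{3/2}$, even if the trend is constant. Conversely, an estimator based on clipped *additive* importance weights certifies improvements of order $N\sqrt T\sigma$ from polynomially many episodes, for any basis of bounded dimension and leverage. It needs no further assumption on how the dynamics change, but it is not computationally efficient.

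## 1 Introduction

A system that recommends treatments or products should change its policy only when the data show that the change will do no harm. This is difficult when the environment drifts, because the data describe the past and the new policy will act in the future.

Chandak et al. [1] address this with an unusual assumption. They let the transitions and rewards vary freely, and require only that the *performance* of each policy equal a linear combination of known functions of time, plus mean-zero noise. Their algorithm, SPIN, regresses importance sampling estimates on time and obtains asymptotically valid intervals from the wild bootstrap. They identify the variance of importance sampling as a limitation. Their assumption concerns *every* policy, whereas their test uses it only for the two policies being compared. This leads to our question: *If the assumption is used in full, how small an improvement can be certified without exponentially many episodes?*

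In a stationary tabular Markov decision process (MDP) with good state coverage, marginalized importance sampling reaches any accuracy with polynomially many episodes [2, 3, 4]. It does so by pooling transitions across episodes, which fails here. Later work on non-stationary evaluation forecasts return distributions [5] or uses old data as a control variate [6], but keeps products of importance ratios.

A random sequence of MDPs is also a latent MDP, for which learning is exponentially hard in the number of components [7]. Off-policy evaluation is known to be difficult under persistent confounding [8] and partial observability [9, 10, 11]. These results do not say what happens when all the hidden MDPs nearly agree on every policy's performance, that is, when they are nearly value equivalent in the spirit of [12]. Our answer is closest in form to results on misspecified linear features, where polynomially many samples leave an error of about $\sqrt d$ times the misspecification [13, 14]. Here the trend is correctly specified, and the amplification already occurs for $d=1$.

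**Contributions:** We construct a stationary MDP and a non-stationary one that take exponentially many episodes to tell apart, although they rank two policies in opposite orders by a margin far above the noise (Theorem 1). We give a finite-sample interval whose width is polynomial in $T$ under coverage (Theorem 2). Together they locate the smallest certifiable improvement at $N\sqrt T\sigma$, up to a factor $(\log k)^{3/2}$, for sample sizes $k$ from polynomial to exponential in $T$ (Corollary 1).

**Limitations:** We study the test of a given candidate, not the search for one. The bounds match when $N\ge16T^2$ and $N\sqrt T\sigma\le1$, with the coverage ratios and the dimension and leverage of the basis treated as constants. Our estimator needs known bounds on the noise and the coverage, and takes exponential time.

## 2 Notation

All MDPs share a finite action set $\mathcal A$ and a set of $N$ states, divided into layers $\mathcal S^1,\dots,\mathcal S^T$. An episode starts at the single state of $\mathcal S^1$ and advances one layer per step. Rewards are nonnegative, and those collected from any state onward sum to at most $1$. Any discounting is included in the rewards.

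A policy maps states to distributions over actions. For a policy $\mu$ and an MDP $M$, let $\rho(\mu,M)$ be the expected return, $\nu^\mu_M(s)$ the probability of visiting $s$, and $Q^\mu_M,V^\mu_M\in[0,1]$ the value functions.

A non-stationary MDP (NS-MDP) is an exogenous random sequence $(M_i)$, and $\rho(\mu,i):=\mathbb E[\rho(\mu,M_i)]$. Episode $i\le k$ yields one trajectory from $M_i$ under a known, fully supported behavior policy $\beta_i$, which may depend on earlier trajectories. Superscripts index steps within an episode.

The basis is $\phi(i)\in\mathbb R^{1\times d}$. The matrix $\Phi$ with rows $\phi(1),\dots,\phi(k)$ has rank $d$. The least-squares forecast for episode $k+\delta$ has coefficients and *leverage*
$$(c_1,\dots,c_k):=\phi(k+\delta)(\Phi^\top\Phi)^{-1}\Phi^\top,\qquad \Lambda:=\sqrt k\,\|c\|_2 .$$
For a Fourier basis observed over whole periods, $\Lambda=\sqrt d$.

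## 3 The Resolution of a Safety Test

**Problem Statement:** A test is given a candidate $\pi_c$ and a baseline $\pi^{\rm safe}$, both fixed before the test data are drawn. The *improvement* is $\rho(\pi_c,k+\delta)-\rho(\pi^{\rm safe},k+\delta)$. A test is *safe* if it accepts $\pi_c$ with probability at most $\alpha$ whenever the improvement is negative. It *resolves* $\Delta$ if it accepts with probability at least $1-\alpha$ whenever the improvement is at least $\Delta$. Both requirements range over all problems that satisfy the following assumptions, the second for both policies.

**Assumption 1 (Smooth performance with noise level $\sigma$).** For every policy $\mu$ there is $w_\mu\in\mathbb R^d$ with $\rho(\mu,i)=\phi(i)w_\mu$ for $i\le k+\delta$. Almost surely, $|\rho(\mu,M_i)-\rho(\mu,i)|\le\sigma$ for all $\mu$ and $i$.

**Assumption 2 (Coverage of $\pi$).** There are $C,K\ge1$ such that, almost surely, for all $i\le k$, $s$ and $a$,
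$$\nu^\pi_{M_i}(s)\le C\,\nu^{\beta_i}_{M_i}(s),\qquad \pi(a|s)\le K\beta_i(a|s).$$

Assumption 1 is that of [1], with the size of the noise made explicit. The noises in [1] are also independent. They are independent in our lower bound, and our upper bound does not need this. Some condition like Assumption 2 is necessary, since even a stationary combination lock takes exponentially many episodes.

**Hardness of the Problem:** One might expect mean-zero noise to average out, or at worst to hide an improvement of size $\sigma$. It can hide much more.

**Theorem 1 (Noise amplification).** *Let $T\ge50$, $N\ge16T^2$ and $\sigma>0$, and let $L$ be an integer with $3\le L\le T/4$. Suppose the span of the basis contains the constants, and set*
$$\Delta:=\min\left\{\frac1{256L},\ \frac{N\sqrt T\,\sigma}{3000\,L^{3/2}}\right\}.$$
*Let $\mathcal A=\{\pm1\}$, let $\beta_i=\pi^{\rm safe}$ be uniform, and let $\pi_c$ always play $+1$. There are a stationary MDP $M^+$ and an i.i.d. sequence $(M_i)$, on the same set of at most $N$ states, such that:*

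*(a) Both satisfy Assumption 1, and both satisfy Assumption 2 for the two policies with $C=16$ and $K=2$.*

*(b) The improvement is at least $\Delta$ in $M^+$, and at most $-\Delta$ in every realization of $M_i$.*

*(c) The two laws of the first $k$ trajectories are within total variation distance $4k\,2^{-L}$.*

*Consequently, every safe test accepts $\pi_c$ in $M^+$ with probability at most $\alpha+4k2^{-L}$.*

For example, let $N\sqrt T\sigma\le1$ and $\alpha\le1/4$. For $x$ above an absolute constant, resolving $N\sqrt T\sigma/x$ takes $\exp(\Omega(\min\{T,x^{2/3}\}))$ episodes. Proofs are in the appendices.

The construction uses random relabeling and combination locks, which are standard for latent MDPs [7]. The amplification comes from two further devices.

1. *A hidden counter gives a factor $\sqrt{T/L}$.* In $M^+$, a stored bit responds to the average action. In $M_i$ it responds to a triangle wave of the sum of the actions. The responses agree on typical action sequences, but no policy can make the second one large.
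2. *A favored lock gives a factor $N/L$.* The bit affects the entry to about $N/L$ locks of length $L$. In $M_i$, one random lock receives half of all traffic and its reward is scaled down to compensate, which by itself changes no policy's performance. Only this lock responds to the bit, yet in the pooled data all locks appear to.

## 4 CAW: Clipped Additive Weights

**Why Pooling Fails:** Consider three layers and a fresh random sign $\zeta_i$ in each episode. The first action $a\in\{\pm1\}$ leads to state $a\zeta_i$. The next transition multiplies the state by $\zeta_i$ again, and the final state $a$ pays $(1+a)/2$. With uniform behavior, $\sigma=0$ and $C=K=2$. However, the pooled transitions are uniform, so the pooled model gives every policy the value $1/2$. We therefore use only quantities that performance itself determines.

**Performance Estimation:** Fix a target $\pi$, a behavior policy $\beta$ with $\pi\le K\beta$, and a function $u$ from states to $[0,C]$. For a trajectory $(S^t,A^t,R^t)_{t\le T}$, define
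$$W^t:=1+\sum_{j=1}^{t}u(S^j)\left(\frac{\pi(A^j|S^j)}{\beta(A^j|S^j)}-1\right),\qquad \hat\rho:=\sum_{t=1}^TW^tR^t. \tag{1}$$
Both $|W^t|$ and $|\hat\rho|$ are at most $B:=2CKT$. With $u\equiv1$, this is the first-order approximation that comes from the performance difference lemma [15] and underlies the Differences-in-Q's estimator [16].

To describe the right choice of $u$, let $\operatorname{clip}$ be the projection onto $[0,C]$. For $s\in\mathcal S^t$, put
$$m_M(s):=\mathbb E_{M,\beta}[W^{t-1}\mid S^t=s],\qquad h^\mu_M(s):=\nu^\beta_M(s)\sum_a(\pi-\beta)(a|s)\,Q^\mu_M(s,a),$$
with $m_M(s):=0$ if $\nu^\beta_M(s)=0$. The value $m_M(s)$ depends on $u$ only through earlier layers. The quantity $h^\mu_M(s)$ measures how much the action at $s$ matters, and $|h^\mu_M(s)|\le\nu^\beta_M(s)$.

**Lemma 1 (Errors do not compound).** *If $\nu^\pi_M\le C\nu^\beta_M$, then for every $u$ there is a policy $\mu$ such that*
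$$\mathbb E_{M,\beta}[\hat\rho]-\rho(\pi,M)=\sum_s h^\mu_M(s)\,\big(u(s)-\operatorname{clip}m_M(s)\big).$$

The proof reads clipping as a change of policy. A similar reading of partial corrections is used for linear action values in a single MDP [17, 18, 19].

We would like to choose $u=\operatorname{clip}m_M$, but $m_M$ can change arbitrarily between episodes. The next lemma shows that it can do so only at states where the action hardly matters.

**Lemma 2 (Performance determines the weights that matter).** *Suppose $|\rho(\mu,M)-\rho(\mu,M')|\le\eta$ for all policies $\mu$. Then for all $u$, $\mu$ and $s$,*
$$|h^\mu_M(s)|\;\big|\operatorname{clip}m_M(s)-\operatorname{clip}m_{M'}(s)\big|\le6CK\sqrt T\,\eta .$$

Summing over the $N$ states gives the scale $N\sqrt T\sigma$ of Theorem 1.

## 5 Confidence Intervals for Future Performance

It remains to choose a function $u_i$ before each episode $i$. We use defensive forecasting [20] over a finite set of hypotheses about performance. As in disagreement-based regression [21], discrepancies that the noise could explain are ignored.

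**Hypotheses:** Choose $d$ rows $i_1,\dots,i_d$ of $\Phi$ whose determinant is largest in absolute value, a barycentric spanner [22]. By Cramer's rule, $\phi(i)=\sum_l\lambda_{il}\phi(i_l)$ with $|\lambda_{il}|\le1$ for all $i\le k$.

The transition probabilities and mean rewards of an MDP are at most $N^2|\mathcal A|$ numbers in $[0,1]$. Divide each coordinate into $kNT$ equal intervals, and pick one representative MDP from each cell that contains one. Each $d$-tuple $(\tilde M_1,\dots,\tilde M_d)$ of representatives defines a hypothesis
$$F_i(\mu):=\sum_l\lambda_{il}\,\rho(\mu,\tilde M_l).$$
The set $\mathcal F$ of hypotheses has size at most $(kNT)^{dN^2|\mathcal A|}$. Put $\sigma':=(d+1)\sigma+d/k$.

**Choosing the Weights:** Start with $Z_F(s)=1$ for all $F$ and $s$. Before episode $i$, process the states in order of their layers.

1. Let $J_F(s)$ be the smallest closed interval that contains $m_M(s)$ for every MDP $M$ with $\sup_\mu|\rho(\mu,M)-F_i(\mu)|\le\sigma'$. Here $m_M(s)$ is computed from $\beta_i$ and the values of $u_i$ on earlier layers. If there is no such $M$, use $[-B,B]$.
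2. Let $f_F(x)$ be $x$ minus its projection onto $J_F(s)$. Let $x_i(s)$ be the smallest root in $[-B,B]$ of $\sum_FZ_F(s)f_F(x)$. A root exists because each $f_F$ is continuous and $f_F(-B)\le0\le f_F(B)$.
3. Set $u_i(s):=\operatorname{clip}x_i(s)$.

After the episode, compute $\hat\rho_i$ from (1). At each visited state $s=S_i^t$, update
$$Z_F(s)\leftarrow Z_F(s)\left(1+\frac{f_F(x_i(s))\,\big(x_i(s)-W_i^{t-1}\big)}{16B^2}\right). \tag{2}$$
The forecast is $\hat\rho(\pi,k+\delta):=\sum_ic_i\hat\rho_i$.

**Theorem 2 (Finite-sample coverage).** *Under Assumptions 1 and 2, with $\sigma,C,K$ known, with probability at least $1-\alpha$,*
$$|\hat\rho(\pi,k+\delta)-\rho(\pi,k+\delta)|\le\varepsilon_\alpha:=31\,\Lambda CK\left(dN\sqrt T\,\sigma+\sqrt{\frac{dN^3T^3|\mathcal A|\log(4kNT/\alpha)}{k}}\right).$$

When $\sigma=0$ and the leverage is bounded, polynomially many episodes therefore give any desired accuracy, even though no MDP need occur twice.

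**Safety Test:** Accept $\pi_c$ if its forecast exceeds that of $\pi^{\rm safe}$ by at least $2\varepsilon_{\alpha/2}$. By a union bound, this test is safe and resolves $4\varepsilon_{\alpha/2}$.

**Corollary 1 (Resolution limit).** *Let $\Delta_k$ be the infimum of the improvements that safe tests can resolve on all problems with at most $N$ states, $T$ layers, two actions, $C=16$ and $K=2$. Suppose that $\alpha\le1/4$, $T\ge50$, $N\ge16T^2$ and $0<N\sqrt T\sigma\le1$, and that the span of the basis contains the constants. If*
$$NT^2\sigma^{-2}\log(8kNT/\alpha)\le k\le2^{T/4-5},$$
*then*
$$\frac{N\sqrt T\,\sigma}{3000\,(\log_232k)^{3/2}}\ \le\ \Delta_k\ \le\ 10^4\,d\Lambda\,N\sqrt T\,\sigma .$$
*The left inequality needs only the upper bound on $k$.*

*Proof.* Apply Theorem 1 with $L=\lceil\log_216k\rceil$. Since $N\sqrt T\sigma\le1$, the second term attains the minimum that defines $\Delta$. A safe test accepts in $M^+$ with probability at most $\alpha+1/4<1-\alpha$, which gives the left inequality. For the right one, the lower bound on $k$ gives $4\varepsilon_{\alpha/2}\le3968\,\Lambda(d+\sqrt{2d})N\sqrt T\sigma$. ∎

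## 6 Conclusion

Under coverage, smoothness of all policies' performance is enough to replace products of importance ratios by sums. The price is a bias of order $N\sqrt T\sigma$. In the regime of Corollary 1, no safe test can improve on this by more than a factor of order $(\log k)^{3/2}$.

**Future research directions:** It remains open to attain Theorem 2 in polynomial time, to close the logarithmic gap, and to find the limit when $N<16T^2$.

## Appendix A: Hardness Results

This appendix proves Theorem 1.

### A.1 Construction

Set
$$n:=T-L-2,\qquad v:=\lceil\sqrt{2nL}\,\rceil,\qquad G:=\lfloor N/(4L)\rfloor,\qquad r:=128L\Delta\le\tfrac12 .$$
The start layer is followed by $n+1$ *sampling layers* and then by $L$ *lock layers*.

- Sampling layer $j\le n$ contains *counter states* labeled by $\mathbb Z_{8v}$.
- Sampling layer $j\ge2$ contains two *memory states* $z=\pm1$.
- Each lock layer contains a *lane*, a *sink*, and *lock states* $(g,y)\in\{1,\dots,G\}\times\{\pm1\}$.

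Since $v\le T$ and $n\le T-5$, the number of states is $1+8vn+2n+2L+2GL\le8T^2+N/2\le N$.

Let $\operatorname{tri}(\psi)\in[0,4v]$ be the cyclic distance from $\psi\in\mathbb Z_{8v}$ to $-2v$. It changes by $1$ between neighbors and equals $\psi+2v$ on $\{-2v,\dots,2v\}$. Let $D$ be the equal mixture of the uniform distributions on $\mathbb Z_{8v}$ and on $\{-v,\dots,v\}$.

**The MDP $M_i$.** Draw $\zeta_1,\dots,\zeta_n\in\mathbb Z_{8v}$ and $g^*\in\{1,\dots,G\}$ independently and uniformly, afresh for each episode. The counter state with label $x$ in sampling layer $j$ has *value* $\psi=x-\zeta_j$. Put
$$e_g:=\mathbf 1\{g=g^*\},\qquad p_g:=\frac1{2G}+\frac{e_g}2,\qquad r_g:=\frac{r}{Gp_g}\le1 .$$

1. The start state moves to a counter state whose value has law $D$.
2. At a counter state of value $\psi$ in sampling layer $j$, take action $a$. With probability $1/(n-j+1)$ the counter *stops*, and the process moves to a memory state $z$ with mean $(\operatorname{tri}(\psi+a)-\operatorname{tri}(\psi))/2$. Otherwise it moves to the counter state of value $\psi+a$. Memory states keep their value until sampling layer $n+1$.
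3. From memory state $z$ in sampling layer $n+1$, the process moves to the lane with probability $1-1/L$. Otherwise it moves to a lock state drawn from
$$q(g,y\mid z):=\frac{p_g}2\left(1-\frac y{32}\right)+\frac{e_g\,yz}8 .$$
4. At $(g,y)$, action $+1$ leads to $(g,y)$ in the next layer and action $-1$ leads to the sink. The sink leads to the sink. In the lane, action $+1$ stays in the lane. Action $-1$ moves to each $(g,y)$ with probability $p_g/(2L)$, and otherwise stays in the lane.
5. The only reward is a Bernoulli variable in the last layer. Its mean is $(1+yr_g)/2$ at $(g,y)$, and $1/2$ in the lane and the sink.

**The MDP $M^+$.** Use the same rules with three changes. Each new counter label is uniform. When the counter stops after action $a$, the mean of $z$ is $a/4$. Finally $e_g:=1/G$, so that $p_g=1/G$ and $r_g=r$.

In all these MDPs $e_g\le2p_g$, so $q$ is a probability distribution with
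$$p_g/16\le q(g,y\mid z)\le p_g. \tag{3}$$
Under every policy, the layer $J$ at which the counter stops is uniform on $\{1,\dots,n\}$.

### A.2 Noise and Improvement

Fix a policy $\mu$. Let $\tau_l(g,y)$ be the product of its probabilities of playing $+1$ at $(g,y)$ in lock layers $l,\dots,L-1$. For $l\ge2$, let $\kappa_l$ be the probability of moving from the lane to a lock state of lock layer $l$. Both depend only on $\mu$. Let $\bar z$ be the mean of $z$ under $\mu$ in the MDP at hand.

Sum the reward over the layer at which a lock is entered, and use $p_gr_g=r/G$. For $M=M_i$ and for $M=M^+$, this gives
$$\rho(\mu,M)=\rho_0(\mu)+\frac{\bar z}{16L}\sum_{g,y}e_gr_g\,\tau_1(g,y), \tag{4}$$
where
$$\rho_0(\mu):=\frac12+\frac r{4G}\sum_{g,y}y\left[\frac{1-y/32}{L}\,\tau_1(g,y)+\sum_{l=2}^L\kappa_l\,\tau_l(g,y)\right]$$
does not depend on the MDP.

We now bound the last term of (4) in $M_i$. Consider the walk that never stops: $\psi_1\sim D$, the action $a_j$ is drawn from $\mu$ at label $\psi_j+\zeta_j$ of sampling layer $j$, and $\psi_{j+1}=\psi_j+a_j$. Given $J=j$, the counter value and action in layer $j$ have the law of $(\psi_j,a_j)$. The sum over $j$ therefore telescopes:
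$$|\bar z|=\frac1{2n}\left|\sum_{j=1}^n\mathbb E\big[\operatorname{tri}(\psi_{j+1})-\operatorname{tri}(\psi_j)\big]\right|\le\frac{2v}n .$$
We also have $r_{g^*}\le2r/G$, $v\le2\sqrt{nL}$, $n\ge T/2$ and $G\ge N/(8L)$. Hence
$$|\rho(\mu,M_i)-\rho_0(\mu)|\le\frac{rv}{2LnG}=\frac{64\Delta v}{nG}\le\frac{1472\,\Delta L^{3/2}}{N\sqrt T}\le\min\left\{\frac\sigma2,\frac\Delta4\right\}. \tag{5}$$
The last step uses the definition of $\Delta$, and $L^{3/2}/(N\sqrt T)\le1/(128T)\le1/6400$.

The $M_i$ are i.i.d., so each policy has a constant trend and independent mean-zero noise. By (5), the noise is at most $\sigma$. This proves Assumption 1 for $(M_i)$. It holds with zero noise for $M^+$.

For $\pi_c$ and $\pi^{\rm safe}$, the $\tau_l$ do not depend on $(g,y)$. Thus
$$\rho_0(\pi_c)=\tfrac12-2\Delta,\qquad \rho_0(\pi^{\rm safe})=\tfrac12-2^{2-L}\Delta\in\left[\tfrac12-\tfrac\Delta2,\tfrac12\right].$$
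By (5), the improvement in $M_i$ is at most $-2\Delta+\Delta/2+\Delta/2=-\Delta$.

In $M^+$, the policy $\pi_c$ has $\bar z=1/4$, so the last term of (4) equals $r/(32L)=4\Delta$. The policy $\pi^{\rm safe}$ has $\bar z=0$. The improvement is therefore at least $2\Delta$. This proves (b).

### A.3 Coverage

The baseline is the behavior policy, and $K=2$ is immediate. It remains to bound $\nu^{\pi_c}/\nu^{\pi^{\rm safe}}$ in each MDP. Both policies ignore the state.

- *Counter states.* In $M_i$, given that the counter has not stopped, the law of its value is a mixture of shifts of $D$. Its probabilities lie in $[1/(16v),5/(16v)]$, so the ratio is at most $5$. In $M^+$ the ratio is $1$.
- *Memory states.* Given that the counter has stopped, each sign has probability in $[1/4,3/4]$. The ratio is at most $3$.
- *Lane.* Under $\pi^{\rm safe}$ its probability is at least $(1-1/L)^L\ge1/4$. The ratio is at most $4$.
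- *Lock states.* By (3), $\pi_c$ visits $(g,y)$ with probability at most $p_g/L$ in each layer. The policy $\pi^{\rm safe}$ visits it with probability at least $p_g/(16L)$. In the first lock layer this follows from (3). In later layers, the inflow from the lane is at least $\frac14\cdot\frac12\cdot\frac{p_g}{2L}$.
- *Sink.* The policy $\pi_c$ never visits it.

This completes (a).

### A.4 Indistinguishability

Under $\pi^{\rm safe}$, the actions are independent uniform signs and can be drawn before the episode. Call an action sequence *typical* if

- all partial sums of the actions in sampling layers $1,\dots,n$ lie in $[-v,v]$, and
- some action in lock layers $1,\dots,L-1$ is $-1$.

By Hoeffding's maximal inequality, a sequence is atypical with probability at most $2e^{-v^2/(2n)}+2^{1-L}\le4\cdot2^{-L}$. Fix a typical sequence. We show that the trajectory has the same law in $M^+$ as in $M_i$, after averaging over $\zeta$ and $g^*$.

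*Sampling layers.* The shifts $\zeta_j$ make the observed labels uniform, independent of one another, and independent of $z$ given $J$. If $\psi_1$ comes from the uniform component of $D$ on $\mathbb Z_{8v}$, then $\psi_J$ is uniform and the expected increment of $\operatorname{tri}$ is $0$. If it comes from the other component, the walk stays in $\{-2v,\dots,2v\}$ and the increment is $a_J$. So $z$ has mean $a_J/4$, as in $M^+$. This part of the trajectory is independent of $g^*$.

*Lock layers.* A path visits at most one lock $g$. By typicality, a path that enters a lock in the first lock layer ends in the sink. Given $z$, the probability of a path and its reward is therefore a factor common to all the MDPs, multiplied by one of the following.

| Path | Factor |
|---|---|
| Never enters a lock | $1$ |
| Enters in the first lock layer, ends in the sink | $q(g,y\mid z)$ |
| Enters from the lane, ends in the sink | $p_g$ |
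| Enters from the lane, ends at $(g,y)$ | $p_g(1\pm yr_g)=p_g\pm yr/G$ |

Each factor is affine in $e_g$, and $\mathbb E[e_g]=1/G$ is the value of $e_g$ in $M^+$. The two laws thus agree on typical sequences.

One episode therefore contributes at most $4\cdot2^{-L}$ in total variation. The episodes are independent, so (c) follows. A safe test accepts under $(M_i)$ with probability at most $\alpha$, which gives the final claim. ∎

## Appendix B: Uncertainty Estimation

### B.1 Proof of Lemma 1

Drop the subscript $M$. Let $u^\star:=\nu^\pi/\nu^\beta\in[0,C]$, with $0/0:=0$, and let $e:=u-\operatorname{clip}m$. The value $\operatorname{clip}m(s)$ lies between $u^\star(s)$ and $m(s)$. Hence there is $\theta(s)\in[0,1]$ with
$$u-u^\star=\theta\,(m-u^\star)+e. \tag{6}$$
Define the policy $\mu(\cdot|s):=\theta(s)\pi(\cdot|s)+(1-\theta(s))\beta(\cdot|s)$. For $s\in\mathcal S^t$, set
$$E(s):=\mathbb E_\beta[W^{t-1}\mathbf 1\{S^t=s\}]-\nu^\pi(s)=\nu^\beta(s)\,(m-u^\star)(s),$$
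$$E(s,a):=\mathbb E_\beta[W^t\mathbf 1\{S^t=s,A^t=a\}]-\nu^\pi(s)\pi(a|s).$$
By (1) and then (6),
$$\begin{aligned}E(s,a)&=\nu^\beta(s)\big[(m-u^\star)(s)\,\beta(a|s)+(u-u^\star)(s)\,(\pi-\beta)(a|s)\big]\\&=E(s)\,\mu(a|s)+\nu^\beta(s)\,e(s)\,(\pi-\beta)(a|s).\end{aligned} \tag{7}$$
The Markov property gives $E(s')=\sum_{s,a}E(s,a)P(s'|s,a)$.

Let $\bar R$ be the mean reward, and let $U_t:=\sum_{s\in\mathcal S^t}E(s)V^\mu(s)$. We evaluate $\sum_{s\in\mathcal S^t,a}E(s,a)Q^\mu(s,a)$ in two ways, by the Bellman equation and by (7):
$$\sum_{s\in\mathcal S^t,\,a}E(s,a)\bar R(s,a)+U_{t+1}=U_t+\sum_{s\in\mathcal S^t}e(s)h^\mu(s).$$
Sum over $t$, with $U_1=U_{T+1}=0$. What remains on the left is $\mathbb E_\beta[\hat\rho]-\rho(\pi,M)$. ∎

### B.2 Proof of Lemma 2

Fix $s\in\mathcal S^t$ and $\mu$. Write $h,m,\nu$ for the quantities at $s$ in $M$, and use primes for $M'$. Let $\Gamma:=\sum_a(\pi-\beta)(a|s)Q^\mu_M(s,a)$.

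Take any policy $\vartheta$. Consider the two policies that follow $\vartheta$ before layer $t$, follow $\mu$ at all remaining states other than $s$, and play $\pi$ or $\beta$ at $s$. Their performances in $M$ differ by $\nu^\vartheta\Gamma$. Therefore
$$|\nu^\vartheta\Gamma-\nu'^\vartheta\Gamma'|\le2\eta. \tag{8}$$
In particular, $\vartheta=\beta$ gives $|h-h'|\le2\eta$.

Next, let $\chi_1,\dots,\chi_{t-1}$ be independent uniform signs. On layer $j<t$, set
$$\vartheta_\chi:=\beta+\frac{\chi_j\,u}{CK}(\pi-\beta).$$
This is a policy, because $u\le C$ and $|\pi-\beta|\le K\beta$. With $X_j:=W^j-W^{j-1}$, a change of measure gives
$$\nu^{\vartheta_\chi}=\mathbb E_\beta\Big[\mathbf 1\{S^t=s\}\prod_{j<t}\Big(1+\frac{\chi_jX_j}{CK}\Big)\Big].$$
Expanding the product shows that
$$\mathbb E_\chi\Big[\Big(1+CK\sum_{j<t}\chi_j\Big)\prod_{j<t}\Big(1+\frac{\chi_jX_j}{CK}\Big)\Big]=1+\sum_{j<t}X_j=W^{t-1}.$$
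Hence $hm=\mathbb E_\chi[(1+CK\sum_j\chi_j)\,\nu^{\vartheta_\chi}\Gamma]$, and likewise in $M'$. By (8) and $\mathbb E|\sum_j\chi_j|\le\sqrt T$,
$$|hm-h'm'|\le2\eta\,(1+CK\sqrt T).$$

If $|h|\le2\eta$, the quantity to be bounded is at most $2\eta C$. Otherwise $h$ and $h'$ have the same sign. Let $x:=\operatorname{clip}m'$, and assume $\operatorname{clip}m\ne x$. There are two cases:

- If $\operatorname{clip}m<x$, then $m\le\operatorname{clip}m<x\le m'$.
- If $\operatorname{clip}m>x$, then $m\ge\operatorname{clip}m>x\ge m'$.

In both cases,
$$|h|\,|\operatorname{clip}m-x|\le|h(m-x)-h'(m'-x)|\le|hm-h'm'|+C|h-h'|\le6CK\sqrt T\eta .\qquad∎$$

### B.3 Proof of Theorem 2

Condition on the sequence $(M_i)$. Write $\mathbb E_i$ for expectation given this sequence and the first $i-1$ trajectories. Write $\nu_i,m_i,h_i^\mu$ for $\nu^\beta_M,m_M,h^\mu_M$ evaluated at $(M_i,\beta_i,u_i)$.

**Step 1: One hypothesis is accurate.** For two MDPs in the same cell, Bellman backups of a $[0,1]$-valued function differ by at most $N/(kNT)$. Their performances thus differ by at most $1/k$ for every policy. Let $F$ be the hypothesis built from the representatives of $M_{i_1},\dots,M_{i_d}$. Assumption 1 gives $\rho(\mu,i)=\sum_l\lambda_{il}\rho(\mu,i_l)$, and so
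$$|\rho(\mu,M_i)-F_i(\mu)|\le\sigma+d\sigma+d/k=\sigma'\quad\text{for all }\mu\text{ and }i\le k .$$
Thus $m_i(s)\in J_F(s)$ in every episode $i$. Let $f_i(s)$ denote $f_F(x_i(s))$ in that episode.

**Step 2: The predictions are close to its intervals.** Fix $s$ and suppress it. Write the factor in (2) for this $F$ as $1+Y_i$, with $Y_i=0$ if $s$ is not visited. Then $|Y_i|\le1/4$, and the same holds for every hypothesis, so all the $Z$ values stay positive. By the choice of $x_i$, the update preserves their sum. Therefore $\prod_i(1+Y_i)\le|\mathcal F|$.

Since $m_i\in J_F$, we have $f_i\,(x_i-m_i)\ge f_i^2$. Hence
$$\mathbb E_i[Y_i]\ge\frac{\nu_if_i^2}{16B^2},\qquad \mathbb E_i[Y_i^2]\le\frac{\nu_if_i^2}{64B^2}.$$
For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$, so
$$\mathbb E_i[(1+Y_i)^{-1}]\le\exp\big(-\nu_if_i^2/(32B^2)\big).$$
The quantity $\nu_if_i^2$ is determined before episode $i$. Iterating the last bound gives
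$$\mathbb E\exp\Big(\sum_i\frac{\nu_if_i^2}{32B^2}\Big)\le|\mathcal F|\;\mathbb E\prod_i\frac{\exp(\nu_if_i^2/(32B^2))}{1+Y_i}\le|\mathcal F| .$$
Let $\iota:=\log(4kNT/\alpha)$. By Markov's inequality and a union bound over the states, with probability at least $1-\alpha/2$,
$$\sum_{s}\sum_{i}\nu_i(s)f_i(s)^2\le32NB^2\log\frac{2N|\mathcal F|}\alpha\le64B^2dN^3|\mathcal A|\,\iota. \tag{9}$$

**Step 3: Bias.** Let $b_i:=\mathbb E_i[\hat\rho_i]-\rho(\pi,M_i)$. Let $\bar x_i(s):=x_i(s)-f_i(s)$, which lies in $J_F(s)$. Every MDP used to define $J_F(s)$ is within $2\sigma'$ of $M_i$ in the performance of every policy. Since clipping is monotone and continuous, Lemma 2 extends to every point of that interval. Thus, for every $\mu$,
$$|h^\mu_i(s)|\,|\operatorname{clip}\bar x_i(s)-\operatorname{clip}m_i(s)|\le12CK\sqrt T\sigma' .$$
Also $|u_i(s)-\operatorname{clip}\bar x_i(s)|\le|f_i(s)|$ and $|h_i^\mu(s)|\le\nu_i(s)$. Lemma 1 now gives
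$$|b_i|\le12CKN\sqrt T\sigma'+\sum_s\nu_i(s)|f_i(s)| .$$
Since $\sum_s\nu_i(s)=T$, the square of the last sum is at most $T\sum_s\nu_i(s)f_i(s)^2$.

Put $\varrho:=\sqrt{dN^3T^3|\mathcal A|\iota/k}$. On the event (9), using $B=2CKT$ and $d/k\le\sqrt{d/k}$,
$$\Big|\sum_ic_ib_i\Big|\le\frac{\Lambda\|b\|_2}{\sqrt k}\le\Lambda CK\big(12N\sqrt T\sigma'+16\varrho\big)\le\Lambda CK\big(24dN\sqrt T\sigma+28\varrho\big).$$

**Step 4: The forecast.** Since $\sum_ic_i\phi(i)=\phi(k+\delta)$, the forecast error equals
$$\sum_ic_i\big(\hat\rho_i-\mathbb E_i[\hat\rho_i]\big)+\sum_ic_ib_i+\sum_ic_i\big(\rho(\pi,M_i)-\rho(\pi,i)\big).$$
Each $\hat\rho_i$ lies in $[-B,B]$. By the Azuma–Hoeffding inequality, with probability at least $1-\alpha/2$ the first sum has absolute value at most $B\|c\|_2\sqrt{2\log(4/\alpha)}\le3\Lambda CK\varrho$. The third sum has absolute value at most $\|c\|_1\sigma\le\Lambda\sigma$. Together with Step 3, the error is at most
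$$\Lambda CK\big(25dN\sqrt T\sigma+31\varrho\big)\le\varepsilon_\alpha$$
with probability at least $1-\alpha$. ∎
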